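\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\low}[1]{{\underline{#1}}}
\newcommand{\up}[1]{{\overline{#1}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\med}{med}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Imprecise shock models beyond maximum and minimum]{Imprecise shock model copulas beyond maximum and minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

\noindent{\small Imprecise shock model copulas have been studied for lifetimes that are the maximum or the minimum of an idiosyncratic and an exogenous shock. We ask which other linkages of the two shocks allow such a theory. The shocks are independent and have continuous distributions, the idiosyncratic ones range over $p$-boxes, and a linkage is an increasing function that is not constant on any rectangle. The bounds of the copulas and of the marginals always combine into the exact bounds of the joint distribution if and only if the linkage is a first passage time. The bounds of the copulas are always attained pointwise at the bounds of the $p$-boxes if and only if it is an ordinal sum of first passage and last exit times. Among continuous linkages in which the exogenous shock matters for every value of the idiosyncratic one, the bounds are copulas in all dimensions exactly for median linkages, and they are always induced by the model exactly for rescaled maxima and minima. We also find all linkages for which the first of these properties survives an imprecise exogenous shock. The maximum is not one of them.}

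\section{Introduction}

In a shock model the lifetime of the $i$-th component is $U_i=L_i(X_i,Z)$, where $X_i$ is an idiosyncratic shock and $Z$ is an exogenous shock common to all components. Omladi\v{c} and \v{S}kulj \cite{OmSk} in two dimensions, and Dol\v{z}an, Kokol Bukov\v{s}ek, Omladi\v{c} and \v{S}kulj \cite{DKOS} in all dimensions, studied the copulas that arise when the distributions of the $X_i$ are imprecise and each linkage $L_i$ is the maximum or the minimum. Our purpose is to reverse their problem: we take their conclusions as requirements and determine the linkages that meet them.

Shock models go back to Marshall and Olkin \cite{MaOl}. Marshall's copulas \cite{Mars} arise when all the linkages are maxima, and the maxmin copulas of Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} when some are maxima and the others are minima; see \cite{DuOmOrRu} for the multivariate version.

Imprecision of a distribution is commonly described by a $p$-box, the set of distribution functions between two given bounds \cite{Fers}. Its counterpart for dependence is harder to handle. The pointwise bounds of a set of copulas are in general only quasi-copulas, and Sklar's theorem extends only in part to bivariate $p$-boxes \cite{MoMiPeVi}; see \cite{OmSt1,OmSt2,KoPeSt} for later developments. These difficulties disappear in the imprecise Marshall's model, which by \cite[Theorem 10]{DKOS} has the following four properties.
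\begin{enumerate}
\item[(S)] Sklar's formula holds for the bounds: the lower (upper) bound of the copulas, applied to the lower (upper) marginals, gives the lower (upper) joint distribution function.
\item[(A)] The two bounds of the set of copulas belong to that set.
\item[(V)] At each point the bounds of the copulas are attained at a vertex, that is, with every shock distribution equal to a bound of its $p$-box.
\item[(C)] The two bounds of the set of copulas are copulas.
\end{enumerate}
Which linkages have these properties, whatever the dimension and the $p$-boxes?

We work with independent shocks having continuous distributions, and with increasing linkages that are not constant on any rectangle, so that all copulas are unique. As in \cite{OmSk,DKOS}, the shock $Z$ is at first precise. We prove that (S) holds if and only if
\[
 L(x,z)=\inf\{t>\gamma(z)\colon h(t)>x\}
\]
for an increasing function $\gamma$ and some function $h$ (Theorem \ref{thm:S}). In words, the exogenous shock removes a protection at time $\gamma(Z)$, and a component of strength $X$ then fails as soon as the load $h$ exceeds $X$. Marshall's model is the case of a steadily growing load, but the load may oscillate. Property (V) holds if and only if $L$ is an ordinal sum of such linkages and of their time reversals (Theorem \ref{thm:V}).

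Call $L$ \emph{regular} if it is continuous and none of the functions $L(x,\cdot)$ is constant. For regular linkages we characterize all four properties (Theorem \ref{thm:reg}). With increasing functions $\alpha\le\omega$ and $\gamma$, and with $\med$ denoting the median, the answer is
\begin{center}
\begin{tabular}{c|l}
(S) & $\max\{\alpha(x),\gamma(z)\}$\\
(A) & $\max\{\alpha(x),\gamma(z)\}$ or $\min\{\omega(x),\gamma(z)\}$\\
(V) & $\med\{\alpha(x),\gamma(z),\omega(x)\}$ with $\sup\alpha\le\inf\omega$\\
(C) & $\med\{\alpha(x),\gamma(z),\omega(x)\}$.
\end{tabular}
\end{center}
Every other regular linkage, for instance $x+z$, has a trivariate model whose upper bound gives volume $-1/48$ to a box. Finally, we find all linkages that keep (S) when $Z$ is imprecise too (Theorem \ref{thm:Z}). No regular linkage that depends on both shocks does so, but some discontinuous ones do.

Besides \cite{OmSk,DKOS}, the closest work is the comparison theory of conditionally independent factor models; see Ansari and R\"{u}schendorf \cite{AnRu} and \cite[Lemma 1.2]{AnRi}. It orders the joint laws once the laws of the pairs $(U_i,Z)$ are known to be ordered. Our concern is when a $p$-box for $X_i$ produces such an order, and we know of no earlier necessary conditions on the linkage. Our sufficiency proofs use the single crossing argument that underlies Lehmann's comparison of experiments \cite{Lehm}, whose connection with concordance was observed by Jewitt \cite{Jewi}. The median form is known in aggregation theory as a pseudo-median decomposition \cite{CoWa}, taken here in one variable only.

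Section \ref{sec:rev} recalls the models and prepares the tools. Section \ref{sec:fp} introduces first passage linkages, and Section \ref{sec:V} characterizes (V) and (S). Regular linkages are treated in Section \ref{sec:reg}, and the imprecise exogenous shock in Section \ref{sec:Z}.

\section{Imprecise shock models revisited}\label{sec:rev}

\subsection{Linkages}
The words increasing and decreasing are meant in the weak sense. All distribution functions of shocks, including the bounds of $p$-boxes, are continuous and have limits $0$ and $1$. A function $L\colon\RR^2\to\RR$ is a \emph{linkage} if
\begin{enumerate}[(L1)]
\item $L$ is increasing in each variable;
\item $L(x,z)<L(x',z')$ whenever $x<x'$ and $z<z'$;
\item $L(x+\eps,z+\eps)\to L(x,z)$ as $\eps\downarrow0$.
\end{enumerate}
We write $L^-(x,z)=\lim_{\eps\downarrow0}L(x-\eps,z-\eps)$ and, allowing infinite values,
\begin{align*}
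 \alpha(x)&=\inf_zL(x,z), & \omega(x)&=\sup_zL(x,z),\\
 \ell(z)&=\inf_xL(x,z), & r(z)&=\sup_xL(x,z).
\end{align*}

\begin{lemma}\label{lem:atom}
If $X$ and $Z$ are independent with continuous distribution functions, then $L(X,Z)$ has no atoms and equals $L^-(X,Z)$ almost surely.
\end{lemma}

\begin{proof}
By (L2), no point of $E_t=\{L^-\le t\le L\}$ exceeds another one in both coordinates. Cut each axis into $m$ intervals of probability $1/m$. Then $E_t$ meets at most one cell on each of the $2m-1$ diagonals of the grid, so its probability is at most $2/m$, hence zero. Finally, $\{L=t\}\subseteq E_t$ and $\{L^-<L\}\subseteq\bigcup_{t\in\mathbb Q}E_t$.
\end{proof}

If (L2) fails, then $L$ is constant on a rectangle and $L(X,Z)$ may be constant. Thus (L2) is exactly the condition for lifetimes to have no atoms, while (L3) is a normalization.

\subsection{Models and their bounds}
Let $n\ge2$, let $X_1,\dots,X_n,Z$ be independent with distribution functions $F_1,\dots,F_n,K$, and put $U_i=L_i(X_i,Z)$. Denote by $G_i$ the distribution function of $U_i$, by $H$ the joint distribution function, and by $C_{\mathbf F}$ the copula, where $\mathbf F=(F_1,\dots,F_n)$.

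In an \emph{imprecise model} $K$ is fixed and each $F_i$ ranges over a $p$-box, the set of all continuous distribution functions with $\low F_i\le F_i\le\up F_i$. Let $\mathcal C$ be the resulting set of copulas. Pointwise infima and suprema over the model are denoted by $\low C,\up C,\low G_i,\up G_i,\low H,\up H$. The four properties now read:
\begin{enumerate}
\item[(S)] $\low H=\low C(\low G_1,\dots,\low G_n)$ and $\up H=\up C(\up G_1,\dots,\up G_n)$;
\item[(A)] $\low C,\up C\in\mathcal C$;
\item[(V)] for every $\mathbf u$, each of $\low C(\mathbf u)$ and $\up C(\mathbf u)$ equals $C_{\mathbf F}(\mathbf u)$ for some $\mathbf F$ with all $F_i\in\{\low F_i,\up F_i\}$;
\item[(C)] $\low C$ and $\up C$ are copulas.
\end{enumerate}
A \emph{linkage} $L$ has one of these properties if every imprecise model with $L_1=\dots=L_n=L$ has it.

Coupling the shocks through their quantile functions shows that $H$ and the $G_i$ increase with $F_1,\dots,F_n$ and $K$. Therefore $\low H=C_{\low{\mathbf F}}(\low G_1,\dots,\low G_n)$, and similarly for $\up H$. The marginals being continuous, (S) is equivalent to
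\begin{equation}\label{eq:S}
 \low C=C_{\low{\mathbf F}}\quad\text{and}\quad\up C=C_{\up{\mathbf F}}.
\end{equation}

\subsection{Profiles}
Consider one component $U=L(X,Z)$, where $X$ has distribution function $F$ and $U$ has distribution function $G$. With $K^{-1}$ the quantile function, put
\[
 \kappa^F_t(v)=P\bigl(L(X,K^{-1}(v))\le t\bigr),\qquad 0<v<1.
\]
This function decreases in $v$, increases in $t$, and has integral $G(t)$ over $(0,1)$. For $0<u<1$ the \emph{profile} at level $u$ is $k^F_u=\kappa^F_t$, where $G(t)=u$. Up to a null set it does not depend on the choice of $t$, and we identify functions that agree almost everywhere. We also set $k_0^F=0$ and $k_1^F=1$. Conditioning on $Z$ gives
\begin{equation}\label{eq:C}
 C_{\mathbf F}(\mathbf u)=\int_0^1\prod_{i=1}^nk^{F_i}_{i,u_i}(v)\,dv,
\end{equation}
where the index $i$ refers to the linkage $L_i$.

For decreasing $k,k'\colon(0,1)\to[0,1]$ we write $k\preceq k'$ if $\int k=\int k'$ and $\int k\psi\le\int k'\psi$ for every decreasing $\psi\colon(0,1)\to[0,1]$. The next lemma is standard; its second part is a weak form of the comparison in \cite{AnRu}.

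\begin{lemma}\label{lem:order}
\begin{enumerate}[(i)]
\item Let $\int k=\int k'$. If, outside a null set, there are no $v<v'$ with $k'(v)<k(v)$ and $k'(v')>k(v')$, then $k\preceq k'$.
\item If $k_i\preceq k_i'$ for all $i$, then $\int\prod_ik_i\le\int\prod_ik_i'$.
\item Suppose that for all $i$ and $u$ the profiles $k^F_{i,u}$, with $F$ in the $i$-th $p$-box, have a $\preceq$-least member $\low k_{i,u}$, and that $\low k_{i,u}\le\low k_{i,u'}$ for $u<u'$. Then $\low C$ is a copula. The same holds for greatest members and $\up C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)}: The set $\{k'>k\}$ lies to the left of $\{k'<k\}$. So there is a constant $c$ with $(k'-k)(\psi-c)\ge0$, and we integrate. \emph{(ii)}: Replace the factors one at a time, taking for $\psi$ the product of the others. \emph{(iii)}: By \emph{(ii)}, $\low C(\mathbf u)=\int\prod_i\low k_{i,u_i}$. This function satisfies the boundary conditions, and the volume of a box is the integral of a product of nonnegative increments.
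\end{proof}

\subsection{Test distributions}
For two components with the same linkage $L$ and the same $F$, Blomqvist's coefficient is
\[
 \beta(F,K)=4C_{(F,F)}\bigl(\tfrac12,\tfrac12\bigr)-1=\int_0^1\bigl(2k^F_{1/2}-1\bigr)^2.
\]
It lies in $[0,1]$, and it equals $1$ exactly when $k^F_{1/2}=\ind_{(0,1/2)}$.

Let $D_x$ be the uniform distribution function on $[x,x+\eps]$, and let $D_{x,y}$ and $D_{x,y,z}$ be the mixtures of two or three of these with equal weights. Note that $D_x$ decreases as $x$ grows. The number $\eps>0$ is always taken sufficiently small. By (L3), if $L(p)<L(q)$, then all values of $L$ on the square $p+[0,\eps]^2$ are smaller than all its values on $q+[0,\eps]^2$. We will often use two facts.
\begin{enumerate}
\item[(T0)] If $L(w,\cdot)$ is constant on the support of $K$ for every $w$ in the support of $F$, then $\beta(F,K)=0$.
\item[(T1)] If $L(x,z)<L(x,z')$, then $\beta(D_x,D_{z,z'})=1$.
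\end{enumerate}
A profile that is constant on the halves, or on the thirds, of $(0,1)$ is written as the vector of its values.

\section{First passage linkages}\label{sec:fp}

Given a linkage $L$, we call a pair $z<z'$
\begin{itemize}
\item \emph{forward} if $L(x,z)>\ell(z')$ implies $L(x,z)=L(x,z')$;
\item \emph{backward} if $L(x,z')<r(z)$ implies $L(x,z)=L(x,z')$;
\item \emph{separated} if $r(z)\le\ell(z')$.
\end{itemize}
So a pair fails to be forward, respectively backward, exactly when there are $x,y$ with
\begin{align}
 &L(y,z')<L(x,z)<L(x,z'),\quad\text{respectively}\label{eq:notF}\\
 &L(x,z)<L(x,z')<L(y,z).\label{eq:notB}
\end{align}
The linkage is \emph{forward} (\emph{backward}) if all pairs are.

We say that $L$ is of \emph{max type} if $L(x,z)=\max\{\alpha(x),\gamma(z)\}$, and of \emph{min type} if $L(x,z)=\min\{\omega(x),\gamma(z)\}$. Here and below $\gamma$ is an increasing function with values in $[-\infty,\infty]$. A linkage of max type is forward, because $L(x,z)>\ell(z')\ge\gamma(z')$ forces $L(x,z)=\alpha(x)=L(x,z')$. Likewise, a linkage of min type is backward.

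\begin{proposition}\label{prop:rep}
A linkage $L$ is forward if and only if it is a first passage time,
\begin{equation}\label{eq:fp}
 L(x,z)=\inf\{t>\gamma(z)\colon h(t)>x\},
\end{equation}
for an increasing $\gamma$ and some $h\colon\RR\to[-\infty,\infty]$. It is backward if and only if $L^-$ is a last exit time, $L^-(x,z)=\sup\{t<\gamma(z)\colon h(t)<x\}$, for such $\gamma$ and $h$.
\end{proposition}

\begin{proof}
Assume \eqref{eq:fp}. If $L(x,z)>\ell(z')\ge\gamma(z')$, then $h\le x$ on $(\gamma(z),\gamma(z')]$, so $L(x,z)=L(x,z')$.

Conversely, let $L$ be forward. Put $\gamma=\ell$ and
\[
 h(t)=\sup\{y\colon L(y,\zeta)=t\text{ for some }\zeta\},\qquad\sup\emptyset=-\infty.
\]
Let $t>\ell(z)$ and $h(t)>x$, so that $t=L(y,\zeta)$ with $y>x$. If $\zeta\ge z$, then $t\ge L(x,z)$. If $\zeta<z$, the forward condition gives $t=L(y,z)\ge L(x,z)$. On the other hand, $t=L(x+\eps,z+\eps)$ satisfies $h(t)>x$ and, by (L2), $t>\ell(z)$. Now (L3) yields \eqref{eq:fp}.

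A finite system of strict inequalities passes from $L$ to $L^-$, and back, after a small diagonal shift of the points. Comparing \eqref{eq:notF} and \eqref{eq:notB}, we see that $L$ is backward if and only if the linkage $-L^-(-x,-z)$ is forward. This gives the second claim.
\end{proof}

\textbf{Example.} Take $\gamma(z)=z$ and any continuous $h\colon\RR\to\RR$ with $\limsup_{t\to\infty}h(t)=\infty$. Then \eqref{eq:fp} is a linkage. Indeed, (L1) and (L3) are immediate. If $L(x,z)=L(x',z')=t$ with $x<x'$ and $z<z'$, then $t>z$ and $h\le x$ on $(z,t)$, while $h(t)\ge x'$, which contradicts continuity. The choice $h(t)=t$ gives the maximum, and $h(t)=t+2\sin t$ gives a seasonal load.

\vskip.3cm

The reason for these definitions is the following crossing property.

\begin{lemma}\label{lem:cross}
Let $X,X'$ have distribution functions $F\le F'$, let $t,t'\in\RR$, and put $p(z)=P(L(X,z)\le t)$ and $p'(z)=P(L(X',z)\le t')$.
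\begin{enumerate}[(i)]
\item If $z<z'$ is forward and $p'(z)<p(z)$, then $p'(z')\le p(z')$.
\item If $z<z'$ is backward and $p'(z)>p(z)$, then $p'(z')\ge p(z')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $I(z,t)=\{x\colon L(x,z)\le t\}$ are initial segments of $\RR$. So they are nested, and the laws $\mu,\mu'$ of $X,X'$ satisfy $\mu\le\mu'$ on them.

\emph{(i)}: Otherwise $p(z')<p'(z')\le p'(z)<p(z)$. Then $I(z,t)$ has larger $\mu$-measure than both $I(z,t')$ and $I(z',t)$. Hence some $x$ satisfies $t'<L(x,z)\le t<L(x,z')$. Since $p'(z')>0$, some $y$ satisfies $L(y,z')\le t'$, and we have \eqref{eq:notF}.

\emph{(ii)}: Otherwise $p'(z')<p(z')\le p(z)<p'(z)$. Then $I(z',t')$ has smaller $\mu'$-measure than both $I(z',t)$ and $I(z,t')$. Hence some $x$ satisfies $L(x,z)\le t'<L(x,z')\le t$. Since $p(z)<1$, some $y$ satisfies $L(y,z)>t$, and we have \eqref{eq:notB}.
\end{proof}

\section{The vertex property and Sklar's formula}\label{sec:V}

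We call a linkage an \emph{ordinal sum} if the $z$-axis is partitioned into intervals, called blocks, such that pairs from different blocks are separated, and in each block either all pairs are forward or all pairs are backward. There may be infinitely many blocks, and they may be single points.

Our necessity proofs use only two conditions, required for all $K$ and all $F\le F'\le F''$:
\begin{enumerate}[(B1)]
\item $\beta(F',K)\le\max\{\beta(F,K),\beta(F'',K)\}$;
\item if $\beta(F,K)=\beta(F'',K)=1$, then $\beta(F',K)=1$.
\end{enumerate}
Both follow from (V). To see this, take $n=2$ with both $p$-boxes bounded by $F$ and $F''$, and let $k,k''$ be the profiles of these bounds at level $\frac12$. The values at the vertices for $\mathbf u=(\frac12,\frac12)$ are $\int k^2$, $\int kk''$ and $\int(k'')^2$. The Cauchy--Schwarz inequality gives (B1). Under the hypothesis of (B2) all three values equal $\frac12$, which gives (B2).

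\begin{lemma}\label{lem:pairs}
Let $L$ satisfy (B1) and (B2), and let $z<z'$.
\begin{enumerate}[(i)]
\item There are no $x,y$ with $L(y,z)<L(y,z')<L(x,z)<L(x,z')$.
\item If the pair is not forward, there is $\eps>0$ such that $L(w,\cdot)$ is constant on $[z,z'+\eps]$ for all sufficiently negative $w$. If it is not backward, the same holds for all sufficiently large $w$.
\item The pair is forward or backward.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=D_{z,z'}$. \emph{(i)}: Otherwise $y<x$, and $\beta(D_x,K)=\beta(D_y,K)=1$ by (T1). The mixture $D_{x,y}$ lies between $D_x$ and $D_y$, and its profile at level $\frac12$ is $(\frac12,\frac12)$. This contradicts (B2).

\emph{(ii)}: Assume \eqref{eq:notF}. For small $\eps$ and all $w\le y$ we have $L(w,z'+\eps)<L(x,z)<L(x,z'+\eps)$. Point \emph{(i)} for the pair $z<z'+\eps$ gives $L(w,z)=L(w,z'+\eps)$. Under \eqref{eq:notB} we use $L(x,z)<L(x,z'+\eps)<L(w,z)$ for $w\ge y$ in the same way.

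\emph{(iii)}: Otherwise $L(x,z)<L(x,z')$ for some $x$, so $\beta(D_x,K)=1$. By \emph{(ii)} and (T0), there are $w<x<w'$ with $\beta(D_w,K)=\beta(D_{w'},K)=0$. This contradicts (B1).
\end{proof}

\begin{proposition}\label{prop:sum}
A linkage satisfying (B1) and (B2) is an ordinal sum.
\end{proposition}

\begin{proof}
Write $z\sim_+z'$ if $L(w,z)=L(w,z')$ for all sufficiently large $w$, and $z\sim_-z'$ if this holds for all sufficiently negative $w$. These are equivalence relations whose classes are intervals. For $z<z'$ we claim:
\begin{enumerate}[(a)]
\item a forward pair that is not separated satisfies $z\sim_+z'$, and a backward one satisfies $z\sim_-z'$;
\item a pair is separated if and only if neither relation holds;
\item if $z\sim_+z'$, the pair is forward, and if $z\sim_-z'$, it is backward.
\end{enumerate}
If $r(z)>\ell(z')$, then $L(w,z)>\ell(z')$ for large $w$ and $L(w,z')<r(z)$ for very negative $w$. This proves (a) and, with Lemma \ref{lem:pairs}\emph{(iii)}, one direction of (b). If either relation holds, then for $w$ in the corresponding range (L2) gives
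\begin{equation}\label{eq:shift}
 L(w,z')=L(w,z)<L(w+1,z')=L(w+1,z),
\end{equation}
so the pair is not separated. To prove (c), let $z\sim_+z'$ and suppose that \eqref{eq:notF} holds. For large $w$, \eqref{eq:shift} gives $L(x,z')<L(w+1,z)$. So the pair is not backward either, contrary to Lemma \ref{lem:pairs}\emph{(iii)}. Similarly, if $z\sim_-z'$ and \eqref{eq:notB} holds, then $L(w,z')<L(x,z)$ for very negative $w$, with the same contradiction.

Next we show that, for every point $z_2$, one of its two classes contains the other. If not, there are $z_1<z_2<z_3$ such that one of $z_1,z_3$ lies only in the first class and the other lies only in the second. By (b), the pair $z_1<z_3$ is separated.

If $z_1\sim_+z_2\sim_-z_3$, then $r(z_1)\le\ell(z_3)=\ell(z_2)$. So $z_1<z_2$ is separated, contrary to (b).

Let $z_1\sim_-z_2\sim_+z_3$. By (a) and (b), the pair $z_1<z_2$ is not forward and the pair $z_2<z_3$ is not backward. By \eqref{eq:notF} and (L3), the pair $z_1+\eps<z_2$ is still not forward. By (c), the point $z_1+\eps$ is therefore related to $z_2$ by $\sim_-$ only, and (b) provides a number $c$ with
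\[
 r(z_1+\eps)\le c\le\ell(z_3).
\]
By Lemma \ref{lem:pairs}\emph{(ii)} we may choose $w<w'$ such that $L(x,\cdot)$ is constant on $[z_1,z_2+\eps]$ for $x\le w+\eps$, and on $[z_2,z_3+\eps]$ for $x\ge w'$. Take $K=D_{z_1,z_2,z_3}$, whose support consists of three intervals. For $F=D_w$ we have $U=L(X,z_1)\le c$ when $Z$ is in one of the first two intervals, and $U\ge c$ otherwise. For $F=D_{w'}$ we have $U\le c$ when $Z$ is in the first interval, and $U=L(X,z_3)\ge c$ otherwise. Since $U$ has no atoms, the profiles of $D_w$, $D_{w,w'}$ and $D_{w'}$ at level $\frac12$ are
\[
 \bigl(\tfrac34,\tfrac34,0\bigr),\qquad\bigl(1,\tfrac12,0\bigr),\qquad\bigl(1,\tfrac14,\tfrac14\bigr).
\]
The values of $\beta$ are $\frac12,\frac23,\frac12$, contrary to (B1).

It follows that the union of the two relations is an equivalence relation, and that each of its classes is a class of $\sim_+$ or of $\sim_-$. By (b) and (c), these classes are the required blocks.
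\end{proof}

\begin{theorem}[Linkages with the vertex property]\label{thm:V}
\begin{enumerate}[(i)]
\item A linkage has property (V) if and only if it is an ordinal sum.
\item Every imprecise model whose linkages are ordinal sums, not necessarily equal, has properties (V) and (C).
\end{enumerate}
\end{theorem}

\begin{proof}
In view of Proposition \ref{prop:sum}, it remains to prove \emph{(ii)}. Fix a component and $0<u<1$. Let $J$ be a block containing a point where $K=u$, and put $a=K(\inf J)$ and $b=K(\sup J)$, so that $a\le u\le b$. The values of $L$ with $z$ to the left of $J$ do not exceed its other values, and $U$ has no atoms. Hence $k^F_a=\ind_{(0,a)}$ for every $F$, and likewise $k^F_b=\ind_{(0,b)}$. So $k^F_u$ equals $1$ on $(0,a)$ and $0$ on $(b,1)$, whatever $F$ is.

For $a<v<b$ we have $K^{-1}(v)\in J$. By Lemmas \ref{lem:cross} and \ref{lem:order}\emph{(i)}, the inequality $F\le F'$ implies $k^F_u\preceq k^{F'}_u$ if the pairs in $J$ are forward, and $k^{F'}_u\preceq k^F_u$ if they are backward. Thus the two bounds of the $p$-box give the least profile $\low k_u$ and the greatest profile $\up k_u$, and Lemma \ref{lem:order}\emph{(ii)} yields (V).

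Let $u<u'$. If $u'\le b$, the same bound gives $\low k_u$ and $\low k_{u'}$, so $\low k_u\le\low k_{u'}$. Otherwise $\low k_u\le\ind_{(0,b)}\le\low k_{u'}$. The same applies to $\up k_u$, and Lemma \ref{lem:order}\emph{(iii)} yields (C).
\end{proof}

\begin{theorem}[Linkages satisfying Sklar's formula for the bounds]\label{thm:S}
For a linkage $L$ the following are equivalent:
\begin{enumerate}[(i)]
\item $L$ has property (S);
\item $\beta(F,K)$ is increasing in $F$ for every $K$;
\item $L$ is a first passage time \eqref{eq:fp}.
\end{enumerate}
Moreover, if $L_1,\dots,L_p$ are forward and $L_{p+1},\dots,L_n$ are backward, where $0\le p\le n$, then
\begin{equation}\label{eq:mixed}
 \low C=C_{(\low F_1,\dots,\low F_p,\up F_{p+1},\dots,\up F_n)},\qquad
 \up C=C_{(\up F_1,\dots,\up F_p,\low F_{p+1},\dots,\low F_n)}.
\end{equation}
\end{theorem}

\begin{proof}
The preceding proof with the single block $J=\RR$ gives \eqref{eq:mixed}. Together with Proposition \ref{prop:rep} and \eqref{eq:S}, this shows that \emph{(iii)} implies \emph{(i)}. Equation \eqref{eq:S} for $n=2$ and two equal $p$-boxes shows that \emph{(i)} implies \emph{(ii)}.

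Assume \emph{(ii)}. Then (B1) and (B2) hold. If \eqref{eq:notF} held for some pair, then (T1), Lemma \ref{lem:pairs}\emph{(ii)} and (T0) would give $\beta(D_x,D_{z,z'})=1$ and $\beta(D_w,D_{z,z'})=0$ for some $w<x$. This is impossible, because $D_x\le D_w$. So $L$ is forward.
\end{proof}

\textbf{Remark.} Equation \eqref{eq:mixed} applies to the multivariate maxmin model, for which the order of the copulas was left open in \cite{DKOS}. Note that our set $\mathcal C$ is generated by $p$-boxes of continuous distributions, while the sets in \cite{DKOS} are defined by intervals of generators.

\section{Regular linkages}\label{sec:reg}

Recall that $L$ is regular if it is continuous and $\alpha(x)<\omega(x)$ for all $x$. We call $L$ a \emph{median linkage} if
\begin{equation}\label{eq:med}
 L(x,z)=\med\{\alpha(x),\gamma(z),\omega(x)\}
\end{equation}
for an increasing $\gamma$. The idiosyncratic shock then determines a time window, and the component fails at the point of this window nearest to $\gamma(Z)$. The obstruction to \eqref{eq:med} is a configuration
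\begin{equation}\label{eq:obs}
 L(x,z_2)<L(x,z_3)<L(x',z_1)<L(x',z_2),
\end{equation}
in which necessarily $x<x'$ and $z_1<z_2<z_3$.

\begin{lemma}\label{lem:med}
A continuous linkage with no configuration \eqref{eq:obs} is a median linkage.
\end{lemma}

\begin{proof}
Let $L(x,z)<\omega(x)$ and $L(x',z)>\alpha(x')$. By continuity there is $z_3>z$ with $L(x,z_3)$ slightly above $L(x,z)$, and $z_1<z$ with $L(x',z_1)$ slightly below $L(x',z)$. As \eqref{eq:obs} does not occur, we must have $L(x',z)\le L(x,z)$.

Put $\gamma(z)=\sup\{L(x',z)\colon L(x',z)>\alpha(x')\}$, an increasing function. Then $\gamma(z)\ge L(x,z)$ whenever $L(x,z)>\alpha(x)$, and $\gamma(z)\le L(x,z)$ whenever $L(x,z)<\omega(x)$. These two implications give \eqref{eq:med}.
\end{proof}

\begin{proposition}\label{prop:neg}
If a linkage $L$ has a configuration \eqref{eq:obs}, then there is an imprecise model with $L_1=L_2=L_3=L$ in which the $\up C$-volume of $[\frac12,1]\times[\frac13,\frac12]\times[\frac12,\frac23]$ equals $-\frac1{48}$.
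\end{proposition}

\begin{proof}
Take $K=D_{z_1,z_2,z_3}$, let $F_2=F_3=D_{x,x'}$ be precise, and put
\[
 \low F_1=\tfrac14D_x+\tfrac34D_{x'},\qquad\up F_1=\tfrac34D_x+\tfrac14D_{x'}.
\]
By \eqref{eq:obs}, the profiles of $D_{x,x'}$ at levels $\frac13,\frac12,\frac23$ are $(\frac12,\frac12,0)$, $(\frac12,\frac12,\frac12)$ and $(1,\frac12,\frac12)$.

For $F$ in the first $p$-box let $k=\kappa^F_t$ be the profile at level $\frac12$, and put $s_1=\int_0^{1/3}k\le\frac13$ and $s_2=\int_0^{2/3}k\le\frac12$. The bound $\low F_1$ gives $k=(1,\frac14,\frac14)$ and $s_1=\frac13$. The bound $\up F_1$ gives $k=(\frac34,\frac34,0)$, $s_2=\frac12$ and $s_1+s_2=\frac34$.

Every $F$ in the $p$-box puts mass at least $\frac14$ on each of $(-\infty,x+\eps]$ and $[x',\infty)$. If $t<L(x',z_1)$, then $k\le\frac34$ and $s_1\le\frac14$. Otherwise $t>L(x+\eps,z_3+\eps)$, so $k\ge\frac14$ and $s_2\le\frac5{12}$. In both cases $s_1+s_2\le\frac34$. Now \eqref{eq:C} gives
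\begin{align*}
 \up C\bigl(\tfrac12,\tfrac12,\tfrac23\bigr)&=\tfrac14\sup\bigl(\tfrac12+s_1\bigr)=\tfrac5{24}, &
 \up C\bigl(\tfrac12,\tfrac13,\tfrac12\bigr)&=\tfrac14\sup s_2=\tfrac18,\\
 \up C\bigl(\tfrac12,\tfrac13,\tfrac23\bigr)&=\tfrac14\sup(s_1+s_2)=\tfrac3{16}, &
 \up C\bigl(\tfrac12,\tfrac12,\tfrac12\bigr)&=\tfrac18.
\end{align*}
The alternating sum on the face $u_1=\frac12$ is therefore $\frac5{24}+\frac18-\frac3{16}-\frac18=\frac1{48}$. On the face $u_1=1$ it is $\frac13+\frac16-\frac14-\frac14=0$.
\end{proof}

We now describe the profiles of a regular median linkage. Put
\begin{gather*}
 \xi(t)=\sup\{x\colon\alpha(x)\le t\},\qquad\eta(t)=\sup\{x\colon\omega(x)\le t\},\\
 a_F(t)=F(\xi(t)),\qquad b_F(t)=F(\eta(t)),\qquad c(t)=P(\gamma(Z)\le t).
\end{gather*}
Write $[a,b]_t$ for the function equal to $a$ on $(0,c(t))$ and to $b$ on $(c(t),1)$. By \eqref{eq:med},
\begin{equation}\label{eq:two}
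 \kappa^F_t=[a_F(t),b_F(t)]_t,\qquad b_F(t)\le G(t)\le a_F(t).
\end{equation}
Furthermore,
\begin{equation}\label{eq:gap}
 \eta(t)<\xi(t)\quad\text{whenever }\xi(t)>-\infty\text{ and }\eta(t)<\infty.
\end{equation}
Indeed, $\eta\le\xi$, and if $\eta(t)=\xi(t)=x_0$ were finite, then $L\le t$ for $x<x_0$ and $L>t$ for $x>x_0$. By continuity $L(x_0,\cdot)$ would be constant.

\begin{proposition}\label{prop:cop}
Every imprecise model whose linkages are regular median linkages has property (C).
\end{proposition}

\begin{proof}
We verify the hypotheses of Lemma \ref{lem:order}\emph{(iii)} for one component. Let $\low a,\low b$ and $\up a,\up b$ be the functions $a_F,b_F$ for the two bounds of its $p$-box. For $0<u<1$ define
\[
 \lambda_t=[\up a(t),\low b(t)]_t,\qquad
 \nu_{t,u}=\bigl[\max\{\low a(t),u\},\min\{\up b(t),u\}\bigr]_t.
\]
Both increase with $t$. The set $T=\{t\colon\low G(t)\le u\le\up G(t)\}$ is a compact interval $[t_0,t_1]$ with $\up G(t_0)=u=\low G(t_1)$. For $t\in T$ we have $\low b(t)\le u\le\up a(t)$, so \eqref{eq:gap} applies. This has two consequences.

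First, let $b\le a$ with $\low a(t)\le a\le\up a(t)$ and $\low b(t)\le b\le\up b(t)$. There is a continuous distribution function $F_0$ with $F_0(\eta(t))=b$ and $F_0(\xi(t))=a$. Then $F=\med\{\low F,F_0,\up F\}$ is in the $p$-box and $\kappa^F_t=[a,b]_t$. In particular, $\lambda_t$ and $\nu_{t,u}$ are of this form.

Second, $\gamma$ takes the value $t$ at most once, since otherwise $L=t$ on a rectangle. So $c$ is continuous on $T$. Also, $t\mapsto\kappa^F_t$ is continuous in $L^1$, because $\|\kappa^F_t-\kappa^F_s\|_1=|G(t)-G(s)|$. The functions $\lambda_t$ and $\nu_{t,u}$ are obtained from $\kappa^{\low F}_t$ and $\kappa^{\up F}_t$ by truncating and pasting at $c(t)$, so their integrals are continuous on $T$.

These integrals are at most $\up G(t_0)=u$ at $t_0$ and at least $\low G(t_1)=u$ at $t_1$. Hence we may put $\up k_u=\lambda_t$ and $\low k_u=\nu_{t,u}$, in each case with a $t\in T$ for which the integral equals $u$. Both are profiles at level $u$ of members of the $p$-box.

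Let $k=\kappa^F_s$ be any other such profile, and split $(0,1)$ at $c(t)$. Consider $\up k_u$. If $s\le t$, then $k\le\up k_u$ on the left part, and both are constant on the right part. If $s\ge t$, then $k\ge\up k_u$ on the right part, and both are constant on the left part. So $k\preceq\up k_u$ by Lemma \ref{lem:order}\emph{(i)}. Consider $\low k_u$, and recall that $b_F(s)\le u\le a_F(s)$. If $s\ge t$, then $k\ge\low k_u$ on the left part, and if $s\le t$, then $k\le\low k_u$ on the right part. On the remaining part $\low k_u$ is constant and $k$ is decreasing. So $\low k_u\preceq k$.

Finally, let $u<u'$. The functions $\lambda_t$ form a chain, so $\up k_u\le\up k_{u'}$. Write $\low k_u=\nu_{t,u}$ and $\low k_{u'}=\nu_{t',u'}$. If $t\le t'$, then clearly $\low k_u\le\low k_{u'}$. If $t>t'$, then
\[
 u=\int\nu_{t,u}\ge\int\nu_{t',u}\ge\int\nu_{t',u'}-(u'-u)=u,
\]
and therefore $\nu_{t,u}=\nu_{t',u}\le\nu_{t',u'}$.
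\end{proof}

We can now collect the four characterizations.

\begin{theorem}[Properties of regular linkages]\label{thm:reg}
A regular linkage $L$ has
\begin{enumerate}[(i)]
\item property (C) if and only if it is a median linkage;
\item property (V) if and only if it is a median linkage and $\sup\alpha\le\inf\omega$;
\item property (A) if and only if it is of max type or of min type;
\item property (S) if and only if it is of max type.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} follows from Lemma \ref{lem:med} and Propositions \ref{prop:neg} and \ref{prop:cop}.

\emph{(ii)}: Assume (V). Lemma \ref{lem:pairs}\emph{(i)} for the pair $z_1<z_3$ excludes \eqref{eq:obs}, so $L$ is a median linkage. Given $x$ and $y$, regularity provides $z<z'$ with $L(x,z)<L(x,z')$ and $L(y,z)<L(y,z')$. The same lemma gives $\alpha(x)\le L(x,z)\le L(y,z')\le\omega(y)$.

Conversely, let $d=\sup\alpha\le\inf\omega$. Where $\gamma(z)\le d$ we have $L=\max\{\alpha,\gamma\}\le d$, and where $\gamma(z)>d$ we have $L=\min\{\omega,\gamma\}\ge d$. So $L$ is an ordinal sum with at most two blocks.

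\emph{(iii)}: Sufficiency follows from \eqref{eq:mixed}. Assume (A). By \emph{(i)}, $L$ is a median linkage. Suppose that it is of neither type. Then $\omega(x)<\gamma(z')$ and $\gamma(z)<\alpha(x')$ for some $x,x',z,z'$, and after decreasing $x$ we may assume $x<x'$.

Take $n=2$, let $K$ and $F_2$ be standard normal, and let $\low F_1$ and $\up F_1$ be uniform on $[x',x'+1]$ and $[x-1,x]$ respectively. By (A), $\low C=C_{(F,F_2)}$ for some $F$ in the first $p$-box. If $t$ is a value of $L$, then $0<G_2(t)<1$ by (L2). So $a_{F_2}(t)>b_{F_2}(t)$ by \eqref{eq:gap}, and for every $F'$
\[
 C_{(F',F_2)}(u,G_2(t))=b_{F_2}(t)\,u+\bigl(a_{F_2}(t)-b_{F_2}(t)\bigr)\int_0^{c(t)}k^{F'}_u.
\]
Thus $F$ minimizes $\int_0^{c(t)}k^{F'}_u$ over the $p$-box, for all $u$ and all such $t$. Let $w_0$ and $w_1$ be the least and the greatest point of the support of $F$. We show that $w_0\ge x'$ and $w_1\le x$, which is absurd.

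Suppose $w_0<x'$, and put $\tau=\alpha(x')$. Then $\alpha(w_0)<\tau$, since otherwise $L=\tau$ on $[w_0,x']\times(-\infty,z]$. Choose $t$ with $\alpha(w_0)<t<\min\{\tau,\omega(w_0)\}$. The continuous function $L(w_0,\cdot)$ takes every value in this open interval, and it agrees with $\gamma$ where it does so. Hence $c(t)<c(\tau)$, and $u=\int\kappa^F_t$ lies in $(0,1)$. As $b_F(t)=0$, we get $\int_0^{c(t)}k^F_u=u$. Under $\low F_1$ we have $U_1\ge\tau$, so by \eqref{eq:two} its profile at level $u$ is constant on $(0,c(\tau))$. Its integral over $(0,c(t))$ is thus at most $uc(t)/c(\tau)<u$, contradicting minimality.

Suppose $w_1>x$, and put $\sigma=\omega(x)$. In the same way $\sigma<\omega(w_1)$, and any $t$ with $\max\{\sigma,\alpha(w_1)\}<t<\omega(w_1)$ satisfies $c(\sigma)<c(t)$, $a_F(t)=1$ and $u=\int\kappa^F_t\in(0,1)$. So $\int_0^{c(t)}k^F_u=c(t)$. Under $\up F_1$ we have $U_1\le\sigma$, so its profile at level $u$ is a constant smaller than $1$ on $(c(\sigma),1)$. This again contradicts minimality.

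\emph{(iv)}: By Theorem \ref{thm:S} it suffices to show that a continuous forward linkage equals $\max\{\alpha,\ell\}$. If $L(x,z')>\max\{\alpha(x),\ell(z')\}$, continuity gives $z<z'$ with $\ell(z')<L(x,z)<L(x,z')$, and this pair is not forward.
\end{proof}

\textbf{Example.} For regular linkages we thus have (S)$\Rightarrow$(A)$\Rightarrow$(V)$\Rightarrow$(C), and no implication can be reversed. The minimum has (A) but not (S). The linkage $\med\{-e^{-x},z,e^x\}$ has (V) but not (A), because $\omega$ is constant for a regular linkage of max type and $\alpha$ is constant for one of min type. The linkage $\med\{x-1,z,x+1\}$ has (C) but not (V). The sum $x+z$ has none of the four properties.

\section{Models with an imprecise exogenous shock}\label{sec:Z}

In \cite{OmSk,DKOS} the exogenous shock is kept precise. We now let $K$ range over a $p$-box as well, and take all infima and suprema over $K$ too. As before, (S) means that $\low C$ is induced by the lower bounds of all $n+1$ shocks and $\up C$ by their upper bounds.

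Call a linkage a \emph{switch} if $L(x,z)\in\{\ell(z),\omega(x)\}$ for all $x$ and $z$. The component then either fails at the earliest time that the exogenous shock allows, or lives as long as its own shock allows. For $L=\max$ we have $\ell(z)=z$ and $\omega=\infty$, so the maximum is not a switch.

\begin{theorem}[Properties of models with all shocks imprecise]\label{thm:Z}
Let $L$ be a linkage.
\begin{enumerate}[(i)]
\item Property (S) holds in all models with $L_1=\dots=L_n=L$ and all shocks imprecise if and only if $L$ is a switch.
\item A regular switch does not depend on $x$.
\item The coefficient $\beta(F,K)$ is increasing in $F$ and decreasing in $K$ if and only if $L$ is of max type.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove necessity in \emph{(i)} and \emph{(iii)}. In \emph{(i)}, property (S) makes $\beta$ increasing in both $F$ and $K$. So in both cases $L$ is forward by Theorem \ref{thm:S}. Let $L(x,z)>\ell(z)$. By (L3) we have $L(x,z)>\ell(z+\eps)$, so $L(w,\cdot)$ is constant on $[z,z+\eps]$ for all $w\ge x$. Hence $\beta(D_x,D_z)=0$, whereas $\beta(D_x,D_{z,z'})=1$ whenever $L(x,z')\ne L(x,z)$. In \emph{(i)} this excludes $z'>z$, because then $D_{z,z'}\le D_z$. Thus $L(x,z)=\omega(x)$. In \emph{(iii)} it excludes $z'<z$. Thus $L(x,z)=\alpha(x)$, and $L=\max\{\alpha,\ell\}$.

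For sufficiency in \emph{(i)}, note that a switch is forward, so its profiles increase with $F$ in the order $\preceq$. By Lemma \ref{lem:order}\emph{(ii)} it remains to show that they increase with $K$. Fix $F$ and put
\[
 m(z)=P(L(X,z)=\ell(z)),\qquad p_t(z)=P(L(X,z)\le t).
\]
The function $m$ is decreasing. Indeed, if $z<z'$, $L(x,z)>\ell(z)$ and $L(x,z')=\ell(z')$, then $L(x-1,z')=L(x,z')=\omega(x)=L(x,z'+1)$, contrary to (L2). If $p_t(z)>0$, then $t\ge\ell(z)$ and so $p_t(z)\ge m(z)$. If $p_t(z)>m(z)$, there is $x_0$ with $\ell(z)<L(x_0,z)\le t$. Every $x$ with $L(x,z)\le t$ then satisfies
\[
 \omega(x)\le\omega(\max\{x,x_0\})=L(\max\{x,x_0\},z)\le t,
\]
so $p_t$ is constant on $[z,\infty)$.

Let $K\le K'$, and let $k=p_t\circ K^{-1}$ and $k'=p_{t'}\circ(K')^{-1}$ be profiles at the same level. Suppose that $k'(v)<k(v)$. If $k'(v)=0$, then $k'$ vanishes on $[v,1)$. Otherwise
\[
 k(v)>k'(v)\ge m\bigl((K')^{-1}(v)\bigr)\ge m\bigl(K^{-1}(v)\bigr),
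\]
so $k$ is constant on $[v,1)$. In both cases $k'\le k$ on $[v,1)$, and Lemma \ref{lem:order}\emph{(i)} gives $k\preceq k'$.

For sufficiency in \emph{(iii)}, monotonicity in $F$ follows from Theorem \ref{thm:S}. The profile at level $\frac12$ is $a(t)\ind_{(0,c(t))}$, where $a(t)=P(\alpha(X)\le t)$, $c(t)=P(\gamma(Z)\le t)$ and $a(t)c(t)=\frac12$. So $\beta=2a(t)-1$. Let $c'$ and $t'$ correspond to $K'\ge K$, so that $c'\ge c$. If $t'\le t$, then $a(t')\le a(t)$. If $t'>t$, then $c'(t')\ge c(t)$, and again $a(t')\le a(t)$.

\emph{(ii)}: If $L(x,z)>\ell(z)$, then $L(x,z)=\omega(x)>\alpha(x)$. By continuity there is $\zeta<z$ with $\ell(\zeta)\le\ell(z)<L(x,\zeta)<\omega(x)$, which a switch does not allow. So $L(x,z)=\ell(z)$ everywhere.
\end{proof}

\textbf{Example.} The load $h(t)=\log|t|$ and the function $\gamma(z)=-e^{-z}$ turn \eqref{eq:fp} into the switch
\[
 L(x,z)=\begin{cases}-e^{-z}&\text{if }x+z<0;\\ e^x&\text{if }x+z\ge0.\end{cases}
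\]
Here an early exogenous shock is more severe, and a component that survives it fails later of its own cause. For standard normal shocks and $u\le\frac12$, the profile is $(1-v)\ind_{(0,a)}(v)$ with $(1-a)^2=1-2u$. By \eqref{eq:C}, on $[0,\frac12]^2$ we have
\[
 C(u_1,u_2)=f(\min\{u_1,u_2\}),\qquad f(s)=\tfrac13\bigl(1-(1-2s)^{3/2}\bigr).
\]
This is not a Marshall's copula. For those, $C(u_1,u_2)/(u_1u_2)$ is the minimum of a decreasing function of $u_1$ and one of $u_2$, whereas here it strictly decreases in both variables. Nor is it a maxmin copula, since those have the form $\min\{u_1,u_1u_2+g_1(u_1)g_2(u_2)\}$. As $C<u_1$ on $(0,\frac12]^2$, every matrix $[C(s_i,s_j)]$ would then have rank at most two. But for $0<s_1<s_2<s_3\le\frac12$ its determinant is $f(s_1)(f(s_2)-f(s_1))(f(s_3)-f(s_2))>0$.

\section{Conclusion}

Among regular linkages, the choice of the maximum and the minimum in \cite{OmSk,DKOS} is forced, up to rescaling the shocks, as soon as the set of copulas is required to contain its bounds (Theorem \ref{thm:reg}). Discontinuous linkages leave much more room. Sklar's formula for the bounds holds precisely for first passage times (Theorem \ref{thm:S}), and it survives an imprecise exogenous shock precisely for switches (Theorem \ref{thm:Z}). Both (S) and (V) are decided by the value of the bivariate copulas at the center of the square.

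We have not settled the following questions.
\begin{enumerate}
\item Which linkages that are not regular have property (A) or (C)?
\item Proposition \ref{prop:neg} uses three components. Which regular linkages have (C) in dimension two?
\item Do the results extend to shocks with atoms and to finitely additive distributions, where the copula has to be selected as in \cite{OmSk}?
\item What are the corresponding characterizations when some components are reflected, as in the reflected maxmin model?
\end{enumerate}

\begin{thebibliography}{00}

\bibitem{AnRi} J.\ Ansari, M.\ Ritter, \textsl{Comparison results for positive supermodular dependent Markov tree distributions}, arXiv:2404.17441.

\bibitem{AnRu} J.\ Ansari, L.\ R\"{u}schendorf, \textsl{Supermodular and directionally convex comparison results for general factor models}, Journal of Multivariate Analysis, \textbf{201} (2024), 105264.

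\bibitem{CoWa} M.\ Couceiro, T.\ Waldhauser, \textsl{Axiomatizations and factorizations of Sugeno utility functions}, International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems, \textbf{19} (2011), 635--658.

\bibitem{DKOS} D.\ Dol\v{z}an, D.\ Kokol Bukov\v{s}ek, M.\ Omladi\v{c}, D.\ \v{S}kulj, \textsl{Some multivariate imprecise shock model copulas}, arXiv:2008.07869.

\bibitem{DuOmOrRu} F.\ Durante, M.\ Omladi\v{c}, L.\ Ora\v{z}em, N.\ Ru\v{z}i\'{c}, \textsl{Shock models with dependence and asymmetric linkages}, Fuzzy Sets and Systems, \textbf{323} (2017), 152--168.

\bibitem{Fers} S.\ Ferson, V.\ Kreinovich, L.\ Ginzburg, D.\ S.\ Myers, K.\ Sentz, \textsl{Constructing probability boxes and Dempster--Shafer structures}, Technical report SAND2002-4015 (2003).

\bibitem{Jewi} I.\ Jewitt, \textsl{Information order in decision and agency problems}, working paper, Nuffield College, Oxford (2007).

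\bibitem{KoPeSt} T.\ Ko\v{s}ir, E.\ Perrone, N.\ Stopar, \textsl{Dense alternating sign matrices and imprecise copulas}, arXiv:2607.06178.

\bibitem{Lehm} E.\ L.\ Lehmann, \textsl{Comparing location experiments}, Annals of Statistics, \textbf{16} (1988), 521--533.

\bibitem{Mars} A.\ W.\ Marshall, \textsl{Copulas, marginals, and joint distributions}, in: Distributions with Fixed Marginals and Related Topics, IMS Lecture Notes -- Monograph Series, \textbf{28} (1996), 213--222.

\bibitem{MaOl} A.\ W.\ Marshall, I.\ Olkin, \textsl{A multivariate exponential distribution}, Journal of the American Statistical Association, \textbf{62} (1967), 30--44.

\bibitem{MoMiPeVi} I.\ Montes, E.\ Miranda, R.\ Pelessoni, P.\ Vicig, \textsl{Sklar's theorem in an imprecise setting}, Fuzzy Sets and Systems, \textbf{278} (2015), 48--66.

\bibitem{OmRu} M.\ Omladi\v{c}, N.\ Ru\v{z}i\'{c}, \textsl{Shock models with recovery option via the maxmin copulas}, Fuzzy Sets and Systems, \textbf{284} (2016), 113--128.

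\bibitem{OmSt1} M.\ Omladi\v{c}, N.\ Stopar, \textsl{Final solution to the problem of relating a true copula to an imprecise copula}, Fuzzy Sets and Systems, \textbf{393} (2020), 96--112.

\bibitem{OmSt2} M.\ Omladi\v{c}, N.\ Stopar, \textsl{A full scale Sklar's theorem in the imprecise setting}, Fuzzy Sets and Systems, \textbf{393} (2020), 113--125.

\bibitem{OmSk} M.\ Omladi\v{c}, D.\ \v{S}kulj, \textsl{Constructing copulas from shock models with imprecise distributions}, International Journal of Approximate Reasoning, \textbf{118} (2020), 27--46.

\end{thebibliography}

\end{document}
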